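\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\grad}{grad}

\title{Short Complexity Proofs for Proximal Gradient Descent Ascent Methods on Riemannian Manifolds}
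\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Li introduced two manifold proximal gradient descent ascent algorithms, MPGDA-PA and MPGDA-PGA, for nonsmooth nonconvex-concave minimax problems on compact Riemannian submanifolds. Their main result is that these algorithms reach $\eps$-game-stationarity and $\eps$-optimization-stationarity in $\mathcal{O}(\eps^{-3})$ and $\mathcal{O}(\eps^{-4})$ outer iterations, respectively. We give short, self-contained proofs of both bounds, with the algorithms, line searches and parameter ranges unchanged. The first bound follows from quadratic growth and one descent inequality that holds against every dual point. The second follows from the same inequality and a contraction estimate for one dual supergradient. Both proofs bound the mean square of the stationarity measure along the iterates, and not only its minimum. For MPGDA-PGA our explicit constant is smaller than the original one. For MPGDA-PA we correct the original constant, and an example shows that a correction is necessary.
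\end{abstract}

\section{Introduction}\label{sec:1}

This paper is concerned with the minimax problem
\begin{equation}\label{prob}
\min_{x\in\M}\max_{y\in S}\;F(x,y):=f(x,y)+h(x)-g(y).
\end{equation}
Here $\E_1$ and $\E_2$ are Euclidean spaces, $\M\subset\E_1$ is a smooth embedded submanifold, and $S\subset\E_2$ is nonempty and convex. The coupling $f:\E_1\times\E_2\to\mathbb{R}$ is of class $C^1$ and concave in $y$. The functions $h:\E_1\to\mathbb{R}$ and $g:\E_2\to\mathbb{R}$ are convex and may be nonsmooth. As in Xie and Li \cite{XL}, all subproblems are solved exactly and the following hypotheses are in force, with positive constants $L_x,L_y,L_h$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(i)] $\M$ and $S$ are compact. We write $\sigma:=\max_{y\in S}\|y\|$.
\item[(ii)] For each $y\in S$, the map $\nabla_xf(\cdot,y)$ is $L_x$-Lipschitz on $\M$.
\item[(iii)] The map $\nabla_yf$ is $L_y$-Lipschitz on $\M\times S$.
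\item[(iv)] $h$ is $L_h$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{example}
\textbf{Fair sparse PCA} \cite{BS,XL}. Take for $\M$ a Stiefel manifold and for $S$ the unit simplex, and put $f(X,y)=-\sum_iy_i\|A_iX\|_F^2$, $h(X)=\mu\|X\|_1$ and $g=0$. Then \eqref{prob} asks for sparse components that represent each of the data matrices $A_i$ well.
\end{example}

On manifolds, the strongly concave case was treated by Huang and Gao \cite{HG}, and the case of linear coupling by Xu, Jiang, Liu and So \cite{RADA}. Xie and Li \cite{XL} allow both a nonsmooth $h$ and a general concave coupling. Their two algorithms move $x$ by the manifold proximal gradient step of Chen, Ma, So and Zhang \cite{ManPG}. MPGDA-PA applies this step to a regularized value function as in \cite{RADA}, with the schedule $k^{-1/3}$ familiar from variable smoothing \cite{BW}. MPGDA-PGA takes one proximal gradient step in $y$, and its potential function and analysis are adapted from Xu, Zhang, Xu and Lan \cite{AGP}. For $h=0$, other algorithms of complexity $\mathcal{O}(\eps^{-3})$ are given in \cite{AHD,CDW}. In Euclidean space, Li, Nagarajan, Pan and Zhang \cite{LNPZ} analyze regularized descent ascent through a value function. Tapia-Riera, Castera and Papadakis \cite{TCP} shorten the strongly concave analyses of \cite{LJJ,BB}, in which the ascent step contracts the distance to the exact maximizer. These works do not cover the line searches of \cite{XL}.

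Our contribution is a simpler proof of the complexity bounds of \cite{XL}.\footnote{Numbering and quoted constants refer to the version of \cite{XL} that contains both algorithms and states its Lipschitz conditions on $\M\times S$. A later revision states them on larger convex sets. Our comments on constants make no claim about that revision.} We keep the usual plan of bounding the stepsize from below and telescoping, and we replace the estimates that carry it out.

First, we prove the primal descent inequality against every dual point at once (Lemma~\ref{lem:primal}). The line search of MPGDA-PA is then settled by taking a maximum. This replaces the three-point estimates in \cite[Lemma~1 and Proposition~5]{XL}. The same lemma lets us bound the stationarity measure at the actual iterates, whereas the proof in \cite{XL} bounds it at auxiliary pairs.

Second, for MPGDA-PGA we apply the contraction idea to a dual supergradient instead of the distance to a maximizer (Lemma~\ref{lem:dual}). In \cite[Lemma~2 and Proposition~7]{XL}, a gradient difference is split into four terms that involve second differences of the iterates, and the terms are estimated twice with different weights. Here the splitting and the second differences disappear: we use concavity once and monotonicity once.

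Third, we pass from game stationarity to optimization stationarity directly, without the auxiliary maximization problem of \cite[Proposition~4]{XL}. No value function is differentiated anywhere, so neither Danskin's theorem nor Clarke's calculus is needed.

Section~\ref{sec:2} collects standard facts, and Section~\ref{sec:3} treats the two notions of stationarity. Sections~\ref{sec:4} and~\ref{sec:5} prove the bounds for MPGDA-PA and MPGDA-PGA. Section~\ref{sec:6} gives the example concerning the constant.

\section{Preliminaries}\label{sec:2}

We write $\osc F:=\max_{\M\times S}F-\min_{\M\times S}F$ and $G:=\max_{\M\times S}\|\nabla_xf\|$.

\subsection{Riemannian submanifold}

Let $T_x\M$ and $N_x\M$ be the tangent and normal spaces at $x$, and let $\grad f(x,y)$ be the projection of $\nabla_xf(x,y)$ onto $T_x\M$. Fix a retraction, that is, a smooth map $R:T\M\to\M$ with $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$. Since $\M$ is compact, there are $M_1,M_2>0$ such that \cite[Appendix~B]{BAC}
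\begin{equation}\label{retr}
\|R_x(v)-x\|\le M_1\|v\|,\qquad \|R_x(v)-x-v\|\le M_2\|v\|^2\qquad\text{for all }(x,v)\in T\M.
\end{equation}
Moreover, there is $b>0$ such that, for all $(x,v)\in T\M$ and $z\in S$,
\begin{equation}\label{taylor}
F(R_x(v),z)\le F(x,z)+\langle\grad f(x,z),v\rangle+h(x+v)-h(x)+b\|v\|^2.
\end{equation}
Indeed, $h(R_x(v))\le h(x+v)+L_hM_2\|v\|^2$. For $\|v\|\le1$ and $t\in[0,1]$, Assumption~\ref{ass}(ii) and the smoothness of $R$ give $\frac{d}{dt}f(R_x(tv),z)=\langle\grad f(x,z),v\rangle+\mathcal{O}(\|v\|^2)$ uniformly. For $\|v\|>1$ it suffices that $f$ and $\nabla_xf$ are bounded on $\M\times S$.

If (ii) holds on the convex hull of $\M$, as the explicit constants in \cite{XL} presuppose, then \eqref{retr} and the Euclidean descent lemma give $b=M_2(L_h+G)+M_1^2L_x/2$. We use this value when comparing constants.

\subsection{Convex subdifferential}

Let $\psi$ be the sum of $g$ and the indicator function of $S$, so that $\partial\psi(y)=\partial g(y)+N_yS$. Put
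\[
\partial_yF(x,y):=\nabla_yf(x,y)-\partial\psi(y).
\]
By concavity,
\begin{equation}\label{super}
F(x,z)\le F(x,y)+\langle r,z-y\rangle\qquad\text{for all }r\in\partial_yF(x,y),\ z\in S.
\end{equation}
We also use three textbook facts about a proper closed convex function $\varphi$ \cite{Beck}. The map $\partial\varphi$ is monotone. The map $\prox_\varphi=(\mathrm{id}+\partial\varphi)^{-1}$ is $1$-Lipschitz. If $\varphi$ is $\mu$-strongly convex with minimizer $u^*$, then it has quadratic growth: $\varphi(u)\ge\varphi(u^*)+\frac\mu2\|u-u^*\|^2$.

\section{Optimality Conditions}\label{sec:3}

Both notions of stationarity below are those of \cite{XL}. For $(x,y)\in\M\times S$ and $\beta>0$, let
\begin{align}
v^\beta(x,y)&:=\argmin_{v\in T_x\M}\Big\{\langle\nabla_xf(x,y),v\rangle+h(x+v)+\frac\beta2\|v\|^2\Big\},\label{dir}\\
\cG^\beta(x,y)&:=\max\big\{\beta\|v^\beta(x,y)\|,\ \dist(0,\partial_yF(x,y))\big\}.\notag
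\end{align}

\begin{definition}[Game stationarity]
The pair $(x,y)$ is $\eps$-game-stationary if $\cG^\beta(x,y)\le\eps$ for some $\beta>0$.
\end{definition}

Each algorithm produces iterates $(x_k,y_k)$ and parameters $\beta_k$. We write
\[
\cG_k:=\cG^{\beta_k}(x_k,y_k),\qquad T(\eps):=\min\{k\ge0\mid\cG_k<\eps\}.
\]

For $y,z\in S$ we have $f(x,z)-f(x,y)=\int_0^1\langle\nabla_yf(x,y+t(z-y)),z-y\rangle\,dt$. Assumption~\ref{ass}(iii) therefore shows that
\begin{equation}\label{mixed}
f(\cdot,z)-f(\cdot,y)\ \text{ is $L_y\|z-y\|$-Lipschitz on $\M$.}
\end{equation}
This tells us how a direction computed at $y$ performs against another dual point $z$. The case $z=y$ of \eqref{descent} below is the usual estimate from \cite{ManPG}.

\begin{lemma}\label{lem:primal}
Let $x\in\M$, $y,z\in S$, $v=v^\beta(x,y)$ and $\alpha\in(0,1]$. Then
\begin{gather}
\beta\|v^\beta(x,z)-v\|\le L_y\|z-y\|,\label{stable}\\
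F(R_x(\alpha v),z)\le F(x,z)-\alpha(\beta-b\alpha)\|v\|^2+\alpha L_y\|v\|\,\|z-y\|.\label{descent}
\end{gather}
\end{lemma}

\begin{proof}
Differentiating along curves in $\M$, we get from \eqref{mixed} that
\begin{equation}\label{cross}
\|\grad f(x,z)-\grad f(x,y)\|\le L_y\|z-y\|.
\end{equation}
The vector $v^\beta(x,y)$ is the image of $-\grad f(x,y)/\beta$ under the proximal map of $h(x+\cdot)/\beta$ on $T_x\M$, so \eqref{stable} follows. Convexity of $h$, and then quadratic growth in \eqref{dir} between $v$ and $0$, give
\[
\langle\grad f(x,y),\alpha v\rangle+h(x+\alpha v)-h(x)\le\alpha\big[\langle\grad f(x,y),v\rangle+h(x+v)-h(x)\big]\le-\alpha\beta\|v\|^2.
\]
Insert this and \eqref{cross} into \eqref{taylor}, applied to $\alpha v$, to obtain \eqref{descent}.
\end{proof}

The second notion evaluates $\Phi(x):=\max_{y\in S}\{f(x,y)-g(y)\}$ off the manifold. For statements about this notion only, we let Assumption~\ref{ass}(ii) and (iii) hold with $\M$ replaced by a convex set $\cD$ whose interior contains $\M$. The proof of \cite[Proposition~4]{XL} uses the same conditions with $\cD=\E_1$, and the later revision takes $\cD$ compact.

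\begin{definition}[Optimization stationarity]
Let $\partial_\eps\Phi(x)$ be the set of all $\xi\in\E_1$ such that
\[
\Phi(w)\ge\Phi(x)+\langle\xi,w-x\rangle-\tfrac{L_x}2\|w-x\|^2-\eps\qquad\text{for all }w\in\cD.
\]
A point $x\in\M$ is $\eps$-optimization-stationary if there is $u$ with $x+u\in\operatorname{int}\cD$, $\|u\|<\eps$ and
$\dist\big(0,\partial_\eps\Phi(x+u)+\partial h(x+u)+N_x\M\big)<\eps$.
\end{definition}

\begin{proposition}\label{prop:os}
Suppose that $\cG^\beta(x,y)<\eps$ and $x+v^\beta(x,y)\in\operatorname{int}\cD$. Then $x$ is $c\eps$-optimization-stationary, where $c=\max\{2\sigma(1+L_y/\beta),\,1/\beta,\,1+L_x/\beta\}$.
\end{proposition}

\begin{proof}
Put $u=v^\beta(x,y)$ and $x'=x+u$, so that $\|u\|<\eps/\beta$. By \eqref{mixed} on $\cD$ and by \eqref{super}, every $z\in S$ satisfies
\[
F(x',z)-F(x',y)\le(\eps+L_y\|u\|)\|z-y\|\le c\eps.
\]
Thus $f(\cdot,y)-g(y)$ is an $L_x$-smooth minorant of $\Phi$ that is within $c\eps$ of $\Phi$ at $x'$. Hence $\nabla_xf(x',y)\in\partial_{c\eps}\Phi(x')$. By \eqref{dir}, $-\beta u-\nabla_xf(x,y)\in\partial h(x')+N_x\M$. The sum of these two vectors has norm at most $(\beta+L_x)\|u\|<c\eps$.
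\end{proof}

In both algorithms $\inf_k\beta_k>0$. Along the iterates, therefore, $c$ is bounded, and the condition involving $\cD$ is automatic for small $\eps$ (for all $\eps$ if $\cD=\E_1$). It remains to bound $T(\eps)$.

\section{The MPGDA-PA Algorithm}\label{sec:4}

Let $\gamma_0>0$ and $\gamma_k=\gamma_0k^{-1/3}$ for $k\ge1$. Let $\{\rho_k\}_{k\ge0}$ be positive and nonincreasing with $S_\rho:=\sum_k\rho_k<\infty$, and put $\mu_k:=\gamma_k+\rho_k$. Given $y_k\in S$, define
\begin{gather*}
H_k(x,y):=F(x,y)-\frac{\gamma_k}2\|y\|^2-\frac{\rho_k}2\|y-y_k\|^2,\\
Q_k(x):=\max_{y\in S}H_k(x,y),\qquad \bar y_k(x):=\argmax_{y\in S}H_k(x,y).
\end{gather*}
Algorithm~\ref{alg:PA} is \cite[Algorithm~1]{XL}. We abbreviate $\beta_k:=\beta_{k,0}$ and $v_k:=v_{k,0}$.

\begin{algorithm}[ht]
\caption{MPGDA-PA}\label{alg:PA}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\M$, $y_0\in S$, $c_1,\eta\in(0,1)$, $0<l_{\min}<l_{\max}$, integers $T_k\in[1,\overline T]$.
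\FOR{$k=0,1,\dots$}
\STATE $x_{k,0}=x_k$.
\FOR{$i=0,\dots,T_k-1$}
\STATE Pick $\beta_{k,i}\in[l_{\min}/\mu_k,\,l_{\max}/\mu_k]$ and let $v_{k,i}=v^{\beta_{k,i}}(x_{k,i},\bar y_k(x_{k,i}))$.
\STATE Let $x_{k,i+1}=R_{x_{k,i}}(\alpha v_{k,i})$, where $\alpha$ is the first of $1,\eta,\eta^2,\dots$ for which
\begin{equation}\label{testPA}
Q_k(x_{k,i+1})\le Q_k(x_{k,i})-c_1\alpha\beta_{k,i}\|v_{k,i}\|^2+2\rho_k\sigma^2.
\end{equation}
\ENDFOR
\STATE $x_{k+1}=x_{k,T_k}$ and $y_{k+1}=\bar y_k(x_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Besides Lemma~\ref{lem:primal}, the analysis rests on quadratic growth for $-H_k(x,\cdot)$:
\begin{equation}\label{growth}
H_k(x,z)\le Q_k(x)-\frac{\mu_k}2\|z-\bar y_k(x)\|^2\qquad\text{for all }z\in S.
\end{equation}

\begin{proposition}\label{prop:PA}
Let $J_1$ be the least integer $j\ge0$ with $\eta^j\le(1-c_1)l_{\min}/(b\mu_0+L_y^2/2)$. Every line search in Algorithm~\ref{alg:PA} stops with $\alpha\ge\eta^{J_1}$.
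\end{proposition}

\begin{proof}
Write $x,v,\beta$ for $x_{k,i},v_{k,i},\beta_{k,i}$, and let $y=\bar y_k(x)$. Since $H_k-F$ does not depend on $x$, \eqref{descent} and \eqref{growth} give
\[
H_k(R_x(\alpha v),z)\le Q_k(x)-\alpha(\beta-b\alpha)\|v\|^2+\alpha L_y\|v\|\,\|z-y\|-\frac{\mu_k}2\|z-y\|^2.
\]
The last two terms sum to at most $\alpha^2L_y^2\|v\|^2/(2\mu_k)$. Maximizing over $z\in S$, we see that \eqref{testPA} holds whenever $\alpha(b\mu_k+L_y^2/2)\le(1-c_1)\mu_k\beta$. This is the case for $\alpha=\eta^{J_1}$.
\end{proof}

Put $\bar\rho:=\gamma_0\sup_k\rho_k/\gamma_k$, which is at most $S_\rho$ because $\rho_k\le S_\rho/(k+1)$. Set
\[
\Delta_1:=\osc F+\frac{\gamma_0}2\sigma^2+2(\overline T+1)S_\rho\sigma^2,\qquad
A:=(\gamma_0+2\bar\rho)\sigma,\qquad
C:=\Big(\frac{2l_{\max}\Delta_1}{3c_1\eta^{J_1}\gamma_0}\Big)^{1/2}.
\]

\begin{theorem}\label{thm:PA}
Under Assumption~\ref{ass}, the iterates of Algorithm~\ref{alg:PA} satisfy, for all $K\ge1$ and $\eps>0$,
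\[
\frac1K\sum_{k=1}^K\cG_k^2\le\frac{3(A^2+C^2)}{K^{2/3}},\qquad
T(\eps)\le\frac{\big(3(A^2+C^2)\big)^{3/2}}{\eps^3}+1.
\]
\end{theorem}

\begin{proof}
Let $k\ge1$, $z_k:=\bar y_k(x_k)$ and $\theta:=c_1\eta^{J_1}/l_{\max}$. On $\M\times S$ we have $H_k\le H_{k-1}+\nu_k$, where $\nu_k:=\big(\frac{\gamma_{k-1}-\gamma_k}2+2\rho_{k-1}\big)\sigma^2$. As $y_k=\bar y_{k-1}(x_k)$ and $\mu_{k-1}\ge\gamma_k$, inequality \eqref{growth} with index $k-1$ gives
\[
Q_k(x_k)=H_k(x_k,z_k)\le Q_{k-1}(x_k)-\frac{\gamma_k}2\|z_k-y_k\|^2+\nu_k.
\]
Sum \eqref{testPA} over $i$ and keep only the decrease at $i=0$. By Proposition~\ref{prop:PA} and $\beta_k\le l_{\max}/\gamma_k$,
\[
Q_k(x_{k+1})\le Q_k(x_k)-\theta\gamma_k\|\beta_kv_k\|^2+2\overline T\rho_k\sigma^2.
\]
These two inequalities telescope. Since $Q_0(x_1)\le\max F$ and $Q_K(x_{K+1})\ge H_K(x_{K+1},y_K)\ge\min F-\gamma_K\sigma^2/2$, we obtain
\begin{equation}\label{sumPA}
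\sum_{k=1}^K\gamma_kE_k\le\Delta_1,\qquad\text{where }E_k:=\theta\|\beta_kv_k\|^2+\tfrac12\|z_k-y_k\|^2.
\end{equation}

We now bound the two parts of $\cG_k$. The choice of $J_1$ gives $\theta L_y^2\le2c_1(1-c_1)\le\frac12$. Since $v_k=v^{\beta_k}(x_k,z_k)$, it follows from \eqref{stable} that
\[
\|\beta_kv^{\beta_k}(x_k,y_k)\|^2\le2\|\beta_kv_k\|^2+2L_y^2\|z_k-y_k\|^2\le2E_k/\theta.
\]
By the optimality of $y_k$, the set $\partial_yF(x_k,y_k)$ contains $\gamma_{k-1}y_k+\rho_{k-1}(y_k-y_{k-1})$, whose norm is at most $A\gamma_{k-1}/\gamma_0$. Hence
\[
\sum_{k=1}^K\cG_k^2\le\frac{2\Delta_1}{\theta\gamma_K}+A^2\Big(1+\sum_{k=1}^{K-1}k^{-2/3}\Big)\le3(C^2+A^2)K^{1/3}.
\]
If $T(\eps)>K$, the left side is at least $K\eps^2$, and the bound on $T(\eps)$ follows.
\end{proof}

Together with Proposition~\ref{prop:os}, this proves the $\mathcal{O}(\eps^{-3})$ bound for both kinds of stationarity.

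\begin{remark}\label{rem:PA}
The bound displayed in \cite[Theorem~1]{XL} is $\max\{A,C\}^3\eps^{-3}+1$, with $\rho_0$ in place of $\bar\rho$, an upper bound for $\osc F$ in place of $\osc F$, and a different $J_1$. Section~\ref{sec:6} shows that it can fail. Our bound is at most $6^{3/2}\max\{A,C\}^3\eps^{-3}+1$. Also, $\bar\rho=\rho_0$ whenever $\rho_k\le\rho_0k^{-1/3}$, a condition used tacitly at the end of the proof in \cite{XL}. That proof concludes with the estimate
\[
\min_{K\le k\le\lceil2^{3/2}K\rceil}\cG^{\beta_k}(x_k,z_k)\le\max\{A,C\}K^{-1/3}
\]
for the auxiliary pairs. With our $A$ and $C$, this too is contained in \eqref{sumPA}: the $\gamma_k$ in this range sum to at least $\frac32\gamma_0K^{2/3}$, and $\dist(0,\partial_yF(x_k,z_k))\le Ak^{-1/3}$.
\end{remark}

\section{The MPGDA-PGA Algorithm}\label{sec:5}

Fix $\kappa>15$ and put $t_k:=2(k+\kappa+2)^{-1/4}\in(0,1)$ for $k\ge-1$. Fix $0<\rho\le(1-t_{-1})/L_y$. In this section the regularization parameter is $\gamma_k:=t_k/\rho$. The dual step and the potential function are
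\begin{align*}
\hat y_k(x)&:=\prox_{\rho\psi}\big((1-t_k)y_k+\rho\nabla_yf(x,y_k)\big),\\
\cF_k(x,y)&:=F(x,y)+\frac{a_k}\rho\big(\sigma^2-\|y\|^2\big)+\frac{m_k}\rho\|y-y_{k-1}\|^2,
\end{align*}
where
\[
a_k:=\frac{t_{k-1}}2+4\Big(\frac{t_{k-1}}{t_k}-1\Big),\qquad m_k:=\frac4{t_k}-\frac72\qquad(k\ge0).
\]
This is the potential of \cite[Proposition~7]{XL}, with like terms collected and the constant $4\sigma^2/\rho$ dropped. Thus Algorithm~\ref{alg:PGA} is \cite[Algorithm~2]{XL}. From $t_{k-1}/t_k=(1+\frac1{k+\kappa+1})^{1/4}$ and $4/t_k=2(k+\kappa+2)^{1/4}$ we read off
\begin{equation}\label{coef}
0<a_{k+1}\le a_k\le1,\qquad 0<m_k\le m_{k+1}\le m_k+2.
\end{equation}

\begin{algorithm}[ht]
\caption{MPGDA-PGA}\label{alg:PGA}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\M$, $y_{-1}\in S$, $c_1,\eta\in(0,1)$, $0<l_{\min}<l_{\max}$.
\STATE $y_0=\hat y_{-1}(x_0)$.
\FOR{$k=0,1,\dots$}
\STATE Pick $\beta_k\in[l_{\min}/\gamma_k^2,\,l_{\max}/\gamma_k^2]$ and let $v_k=v^{\beta_k}(x_k,y_k)$.
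\STATE Let $x_{k+1}=R_{x_k}(\alpha v_k)$ and $y_{k+1}=\hat y_k(x_{k+1})$, where $\alpha$ is the first of $1,\eta,\eta^2,\dots$ for which
\begin{equation}\label{testPGA}
\cF_{k+1}(x_{k+1},y_{k+1})\le\cF_k(x_k,y_k)-c_1\alpha\beta_k\|v_k\|^2-\frac1{10\rho}\|y_{k+1}-y_k\|^2.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Projecting $\nabla_yf$ orthogonally onto $\operatorname{span}(S-S)$ changes neither $\hat y_k$ nor $\partial_yF$, and it preserves Assumption~\ref{ass}(iii). We may therefore take $\nabla_yf$ to be the gradient within the affine hull of $S$. Write $d_k:=y_k-y_{k-1}$.

\begin{lemma}\label{lem:dual}
For every $k\ge0$ and $x\in\M$ there is a vector $p$ such that
\begin{equation}\label{p}
p+t_{k-1}y_k\in\rho\,\partial_yF(x,y_k),\qquad \|p\|\le(1-t_k)\|d_k\|+\rho L_y\|x-x_k\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda:=1-t_{k-1}\ge\rho L_y$ and $W(x,y):=\lambda y+\rho\nabla_yf(x,y)$. Take
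\[
p:=W(x,y_k)-W(x_k,y_{k-1}).
\]
The definition of $y_k$ says that $W(x_k,y_{k-1})-y_k\in\rho\,\partial\psi(y_k)$, and this is the inclusion in \eqref{p}. The norm bound holds because $W$ is $\rho L_y$-Lipschitz in $x$ and $\lambda$-Lipschitz in $y\in S$, with $\lambda\le1-t_k$.

The Lipschitz property in $y$ is the classical contraction of a gradient step (compare \cite{BC,PV}). If $f(x,\cdot)$ is $C^2$, the Jacobian of $W(x,\cdot)$ on the relative interior of $S$ is symmetric with eigenvalues in $[\lambda-\rho L_y,\lambda]\subset[0,\lambda]$. In general, mollify $f(x,\cdot)$ within the affine hull of $S$. Near a given segment in the relative interior, this preserves concavity and the constant $L_y$, and the gradients converge. Continuity extends the bound to $S$.
\end{proof}

\begin{proposition}\label{prop:PGA}
Let $J_2$ be the least integer $j\ge0$ with $\eta^j\le\rho(1-c_1)l_{\min}/(\rho b\gamma_0^2+5L_y^2M_1^2)$. Every line search in Algorithm~\ref{alg:PGA} stops with $\alpha\ge\eta^{J_2}$.
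\end{proposition}

\begin{proof}
Let $x=R_{x_k}(\alpha v_k)$, $y=\hat y_k(x)$ and $e=y-y_k$, and take $p$ from Lemma~\ref{lem:dual}. Then
\[
\rho\nabla_yf(x,y_k)-t_{k-1}y_k-p\in\rho\,\partial\psi(y_k),\qquad
\rho\nabla_yf(x,y_k)-t_ky_k-e\in\rho\,\partial\psi(y).
\]
Put $\omega:=\|y\|^2-\|y_k\|^2\ge2\langle y_k,e\rangle$. Concavity \eqref{super} and the monotonicity of $\partial\psi$ give, respectively,
\begin{align*}
\rho\,[F(x,y)-F(x,y_k)]&\le\langle p+t_{k-1}y_k,e\rangle\le\tfrac12\big(\|p\|^2+\|e\|^2+t_{k-1}\omega\big),\\
0&\le2\langle p-e+(t_{k-1}-t_k)y_k,e\rangle\le\|p\|^2-\|e\|^2+(t_{k-1}-t_k)\omega.
\end{align*}
Adding $4/t_k$ times the second line to the first, we get
\begin{equation}\label{key}
\rho\,[F(x,y)-F(x,y_k)]-a_k\omega+(m_k+3)\|e\|^2\le(m_k+4)\|p\|^2.
\end{equation}
By \eqref{p} and convexity of the square, $\|p\|^2\le(1-t_k)\|d_k\|^2+\rho^2L_y^2\|x-x_k\|^2/t_k$. Since $4\le(m_k+4)t_k\le5$, the right side of \eqref{key} is at most $m_k\|d_k\|^2+5L_y^2\|x-x_k\|^2/\gamma_k^2$. With \eqref{coef} and \eqref{retr}, this yields
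\[
\cF_{k+1}(x,y)+\frac{\|e\|^2}{10\rho}\le\cF_k(x,y_k)+\frac{5L_y^2M_1^2}{\rho\gamma_k^2}\alpha^2\|v_k\|^2.
\]
Finally, \eqref{descent} with both dual points equal to $y_k$ gives $\cF_k(x,y_k)\le\cF_k(x_k,y_k)-\alpha(\beta_k-b\alpha)\|v_k\|^2$. So \eqref{testPGA} holds whenever $\alpha(b\gamma_k^2+5L_y^2M_1^2/\rho)\le(1-c_1)\gamma_k^2\beta_k$. This is the case for $\alpha=\eta^{J_2}$.
\end{proof}

Set
\[
\Delta_2:=\osc F+\frac{16\sigma^2}{\rho t_0},\qquad
C_1:=\min\Big\{\frac{4c_1\eta^{J_2}}{l_{\max}\rho^2},\ \frac{\rho\sqrt{\kappa+2}}{10}\Big\},\qquad
B:=\frac{\sqrt{\kappa+2}\,\Delta_2}{C_1}.
\]

\begin{theorem}\label{thm:PGA}
Under Assumption~\ref{ass}, the iterates of Algorithm~\ref{alg:PGA} satisfy, for all $K\ge1$ and $\eps>0$,
\[
\frac1K\sum_{k=0}^{K-1}\cG_k^2\le\frac{3B}{\sqrt K},\qquad T(\eps)\le\frac{9B^2}{\eps^4}.
\]
\end{theorem}

\begin{proof}
Sum \eqref{testPGA}, and use Proposition~\ref{prop:PGA}, $\cF_K\ge F$, $a_0\le1$ and $\|d_0\|\le2\sigma$:
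\[
\sum_{k=0}^{K-1}\Big(c_1\eta^{J_2}\beta_k\|v_k\|^2+\frac{\|d_k\|^2}{10\rho}\Big)\le\cF_0(x_0,y_0)+\frac{\|d_0\|^2}{10\rho}-\min F\le\Delta_2.
\]
Let $E_k:=\|\beta_kv_k\|^2+\|d_k/\rho\|^2$. The $k$th summand is at least $C_1E_k/\sqrt{k+\kappa+2}$, and $k+\kappa+2\le(\kappa+2)K$. Hence $\sum_{k<K}E_k\le B\sqrt K$. Lemma~\ref{lem:dual} with $x=x_k$ gives $\dist(0,\partial_yF(x_k,y_k))\le\|d_k/\rho\|+\gamma_{k-1}\sigma$. Therefore
\[
\sum_{k=0}^{K-1}\cG_k^2\le2\sum_{k=0}^{K-1}\big(E_k+\gamma_{k-1}^2\sigma^2\big)\le\Big(2B+\frac{16\sigma^2}{\rho^2}\Big)\sqrt K\le3B\sqrt K,
\]
where the last step uses $B\ge10\Delta_2/\rho\ge160\sigma^2/\rho^2$. If $T(\eps)\ge K$, the left side is at least $K\eps^2$, and the bound on $T(\eps)$ follows.
\end{proof}

Together with Proposition~\ref{prop:os}, this proves the $\mathcal{O}(\eps^{-4})$ bound for both kinds of stationarity.

\begin{remark}
The bound in \cite[Theorem~2]{XL} is at least $4(4\kappa+15)(\overline{\cF}-\underline{\cF})^2C_1^{-2}\eps^{-4}$. There the gap $\overline{\cF}-\underline{\cF}$ is at least $\Delta_2$, and $C_1$ is formed with a value of $J_2$ no smaller than ours. Since $9(\kappa+2)<4(4\kappa+15)$, Theorem~\ref{thm:PGA} implies that bound.
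\end{remark}

\section{An Analytic Example}\label{sec:6}

This section justifies the change of constant noted in Remark~\ref{rem:PA} and is not used in the proofs above. In \cite[Propositions~5 and~6]{XL}, the number of backtracking steps of MPGDA-PA is taken to be at most
\begin{equation}\label{oldJ}
\max\Big\{\Big\lceil\log_\eta\frac{\min\{1,\bar\alpha\}}{4c_1}\Big\rceil,0\Big\},\qquad
\bar\alpha=\min\Big\{\frac{l_{\min}}{2b\mu_0},\frac{l_{\min}}{2M_1^2L_y^2}\Big\}.
\end{equation}

Let $\M$ be the unit circle with $R_x(v)=(x+v)/\|x+v\|$. Let $S=\{0\}$, $g=h=0$ and $f(x,y)=-\langle x,(1,0)\rangle$. Then $\sigma=0$ and $\osc F=2$, and we may take $L_x=L_y=L_h=G=M_1=1$, $M_2=\frac12$ and $b=\frac32$. Given an integer $K\ge1$, put $l=K^{-1/3}/5$ and run Algorithm~\ref{alg:PA} with
\[
\gamma_0=1,\quad\rho_k=2^{-k},\quad T_k=1,\quad l_{\min}=l,\quad l_{\max}=2l,\quad\beta_k=\frac l{\mu_k},\quad c_1=\frac l{24},\quad\eta=\frac l{20K}.
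\]
Here $\bar\alpha=l/6$, so the count in \eqref{oldJ} is $0$. The bound displayed in \cite[Theorem~1]{XL} then reads $T(\eps)\le(8/\eps)^3+1$, whatever $K$ is.

Write $x_k=(\cos\phi_k,\sin\phi_k)$ and start at $\phi_0=\pi/6$. Then $\cG_k=|\sin\phi_k|$, and a step of size $\alpha$ subtracts $\arctan(\alpha\mu_k\sin\phi_k/l)$ from the angle. Suppose that $k<K$ and $\phi_k\in[\pi/7,\pi/6]$. Then $0.4<\sin\phi_k\le0.5$ and $5l\le\mu_k\le2$. The unit step turns by an angle between $\pi/3$ and $\pi/2$, so it increases $f$ and is rejected. The accepted step therefore lowers the angle by at most $\eta/l=1/(20K)$. As $1/20<\pi/6-\pi/7$, induction gives $\phi_k\in[\pi/7,\pi/6]$ for all $k\le K$. Thus $T(0.4)>K$, which contradicts the displayed bound once $K\ge8001$. Only the constant is affected: the order $\eps^{-3}$ stated by Xie and Li holds by Theorem~\ref{thm:PA}.

\end{document}
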